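# Linear Regression with Informative Error Bars: When Can BCES Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

The BCES estimator of Akritas & Bershady remains consistent when the error bars depend on the true values, while weighting by the error bars does not. We ask whether an estimator with the same protection can be more accurate. The answer is governed by the number $K$ of finite moments of the error *variance*.

We assume normal errors and mild regularity. In particular, the true values have a density and all moments, and any heavy tail affects both error bars at fixed true values. For finite $K$, the regression model then has exactly $K$ valid estimating equations. If $K\le1$, no regular estimator of the slope exists. If $K=2$, BCES is efficient. If $2\le K<\infty$, an explicit estimator using any number $d\ge K$ of equations attains the efficiency bound without knowledge of $K$. For $K=\infty$ it approaches the bound as $d$ grows, under boundedness conditions.

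When the scatter happens to be constant and the error bars happen to be independent of the true values, the BCES slope is efficient if and only if the first $K$ moments of the explanatory variable are those of a normal law. For bounded true values and error variances with tail index $\nu<2$, the minimax rate for the slope is $n^{-\nu/(\nu+2)}$.

## 1. Introduction

The size of an astronomical error bar often depends on the quantity being measured. Akritas & Bershady (1996, hereafter AB) built this dependence into their model, and it is what separates their two methods. Their weighted estimator needs uninformative error bars. Their BCES estimator does not, but it gives every point the same weight, however poorly measured. Is that the best one can do?

Earlier improvements on moment-corrected least squares use assumptions that exclude such dependence. Bickel & Ritov (1987) found efficient estimators for identically distributed normal errors. Sullivan (2001) and Kelly (2007) allow unequal error variances, but treat them as uninformative about the true values.

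The closest work is Chen, Gu & Kwon (2025). They allow arbitrary dependence and prove that the corrected estimator is efficient when the slope is merely *defined* as covariance over variance. Their model leaves the law of the true values unrestricted, so it has only one influence function. They point out that stronger assumptions generally create further restrictions and can lower the bound.

We keep the arbitrary dependence and determine what assumptions on the true values are worth. The main case is that they follow a linear regression. Without measurement error, this assumption supplies infinitely many estimating equations. With informative error bars, one equation survives for each finite moment of the error variance. If there are two such moments, even knowing the law of the true values up to an affine map gains nothing over BCES. We have not found this phenomenon in the literature.

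Several of our tools are standard. Debiasing by Hermite polynomials appears in Chan & Mak (1985), Stefanski (1989) and Cheng & Schneeweiss (1998). The series (2) below is the classical Hermite expansion of a second moment (cf. Houdré & Kagan 1995). Characterizing valid equations by conditioning on latent variables follows Bonhomme (2012) and Argañaraz & Escanciano (2025). Our estimator modifies the generalized method of moments of Hansen (1982).

Section 2 gives the model, the valid equations, the bound and the estimator. Section 3 treats the other BCES lines and error-bar cuts. Section 4 works out examples, and Section 5 discusses the results. All proofs are in the Appendix.

## 2. Simple Regression

### 2.1 A Statistical Model

We observe $n$ independent copies of $(Y,V)$. Here $V$ is a positive definite $2\times2$ matrix and
$$Y=X+\epsilon,\qquad \epsilon\mid X,V\sim N(0,V).$$
The true values $X=(X_1,X_2)$ satisfy
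$$X_2=\alpha+\beta X_1+e,\qquad E(e\mid X_1)=0. \tag{1}$$
Put $\theta=(\alpha,\beta)^T$. The analyst assumes nothing about the law of $V$ given $X$.

Let $s$ and $\lambda$ be the largest and smallest eigenvalues of $V$, and let
$$K=\sup\{k=0,1,2,\ldots:\ Es^k<\infty\}.$$
We evaluate estimators at a true law $Q$ of $(X,V)$ satisfying the following conditions.

- **(A1)** $X$ has a density in the plane and finite moments of all orders. $Q$ has the same null sets as the product of its two marginals.
- **(A2)** $E\lambda^{-2}<\infty$.
- **(A3)** If $K<\infty$, then $E(\lambda^{K+1}\mid X)=\infty$ with positive probability.

In words, the true value may change the odds of an error bar but cannot rule it out. A heavy tail affects both variables and is not produced by extreme true values alone.

For example, take $V=\tau f(X)V_0$, with $V_0$ fixed and $f$ bounded above and away from zero. Let $\tau$ be independent of $X$, with a positive density on $(0,\infty)$ and $E\tau^{-2}<\infty$. All three conditions then hold if $X$ has a density and all moments.

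### 2.2 The Valid Estimating Equations

Call a statistic $\psi(Y,V)$ *balanced* if $E\psi^2<\infty$ and $E(\psi\mid X,V)=h(X)$ for some function $h$. Its expectation is then unaffected by how the error bars are assigned to the true values.

**Theorem 1.** *Assume (A1).*

*(a) If $\psi$ is balanced, then $h$ agrees almost surely with an entire function. This function determines $\psi$, which we write as $\tilde h$, and*
$$E(\tilde h^2\mid X,V)=\sum_{k\ge0}\frac1{k!}\,\Big|D_z^k\,h(X+V^{1/2}z)\big|_{z=0}\Big|^2. \tag{2}$$
*Here $|D^k\cdot|^2$ is the sum of squares of all $2^k$ derivatives of order $k$.*

*(b) Every polynomial $h$ of degree at most $K$ arises in this way. If $K<\infty$ and (A3) holds, no other function does.*

For regression, the relevant functions turn out to be $h=e\,w(X_1)$. Let $\mathcal W$ be the set of entire $w$ for which this $h$ arises in Theorem 1, and write $g_w=\tilde h$. For finite $K$, under (A3), $\mathcal W$ consists of the polynomials of degree less than $K$.

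These statistics are explicit. Put $H_{-1}=0$, $H_0=1$ and $H_{j+1}=Y_1H_j-jV_{11}H_{j-1}$. The choice $w(x)=x^{j-1}$ gives
$$g_j=A_j-\alpha H_{j-1}-\beta H_j,\qquad A_j=Y_2H_{j-1}-(j-1)V_{12}H_{j-2}. \tag{3}$$
Setting the sample means of $g_1$ and $g_2$ to zero yields exactly BCES$(X_2|X_1)$.

### 2.3 The Efficiency Bound

An estimator is *regular* if its limiting distribution is unchanged by perturbations of the model of size $n^{-1/2}$. The perturbations we use are listed in the Appendix. They include a slight dependence of the error bars on the scatter, which is what biases weighted least squares.

Let $B_d$ be the $d\times2$ matrix with rows $(EX_1^{j-1},EX_1^j)$. For finite $d\le K$, let $\Omega_d$ be the covariance matrix of $(g_1,\ldots,g_d)$, and put
$$\mathcal I_d=B_d^T\Omega_d^{-1}B_d.$$
BCES has asymptotic covariance $\mathcal I_2^{-1}$.

**Theorem 2.** *Assume (1) and (A1)–(A3). The efficient information $\mathcal I$ for $\theta$ is given by*
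$$\eta^T\mathcal I\eta=\sup_{w\in\mathcal W}\Big\{2E[(\eta_1+\eta_2X_1)w(X_1)]-Eg_w^2\Big\}. \tag{4}$$

*(a) If $K\le1$, there is no regular estimator of $\beta$.*

*(b) If $2\le K<\infty$, then $\mathcal I=\mathcal I_K$. In particular, BCES is efficient when $K=2$.*

*(c) Let $K=\infty$, and let $X_1$ be supported on a bounded interval. Suppose that the following are bounded above and away from zero: the density of $X_1$ on that interval, $E(e^2\mid X_1)$, and the density of $Q$ relative to the product of its marginals. Then $\mathcal I_d\to\mathcal I$ as $d\to\infty$.*

### 2.4 An Estimator That Attains the Bound

In practice $K$ is unknown, and for $j>K$ the statistic $g_j$ has infinite variance and possibly no mean. The following procedure discounts such equations automatically.

Fix $d\ge2$. Let $A=(A_1,\ldots,A_d)^T$, and let $L$ have rows $(H_{j-1},H_j)$, so that $g=A-L\theta$. Bars denote averages over all $n$ points.

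**Step 1.** Compute the BCES estimate $\hat\theta_{\rm BCES}$, and put $\hat g_i=A_{(i)}-L_{(i)}\hat\theta_{\rm BCES}$ for each data point $i$.

**Step 2.** Form
$$\hat W=\frac1n\sum_{s_i\le\log n}\hat g_i\hat g_i^T+\frac1n\sum_{s_i>\log n}\operatorname{diag}(s_i,s_i^2,\ldots,s_i^d).$$

**Step 3.** Put $\hat{\mathcal I}=\bar L^T\hat W^{-1}\bar L$ and $\hat\theta_d=\hat{\mathcal I}^{-1}\bar L^T\hat W^{-1}\bar A$.

The weights act on equations rather than on data points, and no point is discarded.

**Theorem 3.** *Assume (1), (A1)–(A3) and $K\ge2$. Let $p=\min(d,K)$. Then $\hat{\mathcal I}\to\mathcal I_p$ in probability, and*
$$\sqrt n(\hat\theta_d-\theta)=\mathcal I_p^{-1}B_p^T\Omega_p^{-1}\sqrt n\,(\bar g_1,\ldots,\bar g_p)^T+o_P(1).$$
*Hence $\hat\theta_d$ is asymptotically normal with covariance $\mathcal I_p^{-1}\preceq\mathcal I_2^{-1}$. It is regular and efficient whenever $d\ge K$.*

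## 3. Other Estimators

### 3.1 The Four BCES Lines

AB also estimate the inverse, bisector and orthogonal slopes. All four population slopes are smooth functions of the covariance matrix of $X$ when $\operatorname{Cov}(X_1,X_2)\ne0$, which we assume here. They do not require (1).

**Theorem 4.** *Assume (A1)–(A3), and suppose that one of the following holds.*

*(a) $K=2$.*

*(b) $2\le K<\infty$, and the errors are normal but the analyst does not know it. As in AB, the analyst assumes only that, given $V$, they are independent of $X$ with mean zero and covariance $V$.*

*Then all four BCES slopes are efficient, even if the law of $X$ is known up to an invertible affine map. In case (b), the information in the regression model (1) is also just $\mathcal I_2$.*

Thus in these cases even a correct bivariate normal model for the true values cannot improve on BCES.

### 3.2 Cuts on the Error Bars

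When no regular estimator exists, it pays to accept some bias. For $0<\nu<2$, let $\mathcal C_\nu$ be the class of laws $Q$ satisfying (1) and
$$|X_1|,|X_2|\le1,\qquad \operatorname{Var}X_1\ge\tfrac14,\qquad P(s>t)\le t^{-\nu}\quad(t>0).$$

**Theorem 5.** *Up to constants depending only on $\nu$,*
$$\inf_{\hat\beta}\sup_{\mathcal C_\nu}E|\hat\beta-\beta|\asymp n^{-\nu/(\nu+2)}.$$
*The rate is attained by applying BCES to the points with $s_i\le n^{1/(\nu+2)}$ and clipping the result to $[-2,2]$.*

With uninformative error bars, a fixed cut would give the rate $n^{-1/2}$. A similar trade-off from trimming occurs in random-coefficient panels (Graham & Powell 2012).

## 4. Example Applications

### 4.1 When Is BCES Efficient?

Suppose that $V$ is in fact independent of $X$ and that $E(e^2\mid X_1)=\sigma^2$ is constant. The analyst assumes neither. Put
$$a=V_{11},\qquad b=V_{12}-\beta V_{11},\qquad c=V_{22}-2\beta V_{12}+\beta^2V_{11},$$
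$$\gamma_k=E\big[a^k(\sigma^2+c)+k\,a^{k-1}b^2\big].$$
Let $m_j$ be the central moments of $X_1$, and put
$$\Gamma_1=\gamma_0m_2+\gamma_1,\qquad \Gamma_2=\gamma_0(m_4-m_2^2)+4\gamma_1m_2+2\gamma_2.$$
Write $1/J_d$ and $1/J$ for the slope entries of $\mathcal I_d^{-1}$ and $\mathcal I^{-1}$.

**Theorem 6.** *In this setting, assume (1), (A1)–(A3) and $K\ge2$.*

*(a) The BCES slope is efficient if and only if the first $K$ moments of $X_1$ are those of a normal law. For $K=\infty$ this means that $X_1$ is normal.*

*(b) We have $J_2=m_2^2/\Gamma_1\le J\le m_2/\gamma_0$. If $K\ge3$, then*
$$\frac{J_3}{J_2}=1+\frac{\gamma_1^2m_3^2}{m_2^2(\Gamma_1\Gamma_2-\gamma_0^2m_3^2)}, \tag{5}$$
*and suitable laws of $X_1$ with the given variance bring $J_3$ arbitrarily close to $m_2/\gamma_0$.*

For normal $X_1$, no regular estimator beats the unweighted one, however unequal the error bars. The whole advantage of weighting is then bought with the assumption that the error bars are uninformative.

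### 4.2 Power-Law Error Bars

Take $\beta=0$ and $\sigma^2=1$. Let $V$ be $\tau$ times the identity, where $\tau$ is Pareto with index $\nu$ and mean one.

If $X_1$ is exponential with unit variance, then $m_3=2$ and $m_4=9$. For $3<\nu\le4$ we have $K=3$, so (5) is the full gain available. It equals 1.167, 1.113 and 1.025 at $\nu=4$, 3.1 and 3.01. For $2<\nu\le3$ there is no gain.

If $X_1$ is uniform, it has normal skewness but not normal kurtosis. The BCES slope is then efficient for $2<\nu\le4$ and inefficient for every $\nu>4$.

## 5. Discussion

When the error bars may be informative, the choice of method should depend on their tail. For tail index below two, a cut that recedes with the sample size is rate-optimal. With exactly two finite moments, BCES is efficient. With lighter tails and errors known to be normal, $\hat\theta_d$ is asymptotically at least as accurate as BCES, and can be strictly better.

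The results are asymptotic, and we have not studied small samples. Formula (5) shows that the gain from the third equation fades continuously as $\gamma_2$ grows, so the threshold reflects large moments and not only infinite ones.

Three cases are not settled here. For $K=\infty$, we show that polynomial equations approach the bound only under the conditions of Theorem 2(c) or in the normal case of Theorem 6(a). We have not found the bound for $K=\infty$ when the error shape is unknown. Theorem 5 omits the boundary $\nu=2$.

## Appendix: Proofs

We use three facts from van der Vaart (1998).

- **(F1)** If a path of laws is differentiable in quadratic mean with score $S$, so is the induced path for a statistic. Its score is the conditional mean of $S$ given the statistic (Lemma 25.34).
- **(F2)** Suppose the scores form a linear space. Project the $\theta$-score onto the orthogonal complement of the nuisance scores, and suppose the projection $S^*$ has nonsingular covariance $\mathcal I$. Then every regular limit law is a convolution of $N(0,\mathcal I^{-1})$ with another law. An estimator with influence function $\mathcal I^{-1}S^*$ is regular and efficient. More generally, an influence function that represents the derivative of the parameter and lies in the closed span of the scores is efficient (Theorem 25.20, Lemmas 25.23 and 25.25).
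- **(F3)** If a parameter has derivative one along paths whose scores are arbitrarily small in $L^2$, it has no regular estimator (Theorem 25.32).

**Proof of Theorem 1.** Let $F_v(x)=E\psi(x+v^{1/2}Z,v)$, with $Z$ standard normal. By (A1), for almost every $v$ and almost every $x$ under the marginal laws, $\psi(x+v^{1/2}Z,v)$ is square integrable and $F_v(x)=h(x)$. At such a point,
$$F_v(x+v^{1/2}z)=E\big[\psi(x+v^{1/2}Z,v)\,e^{z\cdot Z-z\cdot z/2}\big].$$
By Cauchy–Schwarz this is entire in $z$. Its derivatives at zero are the Hermite coefficients of $\psi(x+v^{1/2}\cdot,v)$.

Any two of the functions $F_v$ agree on a set of positive Lebesgue measure, and hence everywhere. We call their common value $h$. Parseval's identity gives (2), and (2) applied to a difference gives uniqueness. The first-order coefficients give
$$E(\tilde h\,V^{-1}\epsilon\mid X,V)=\nabla h(X). \tag{6}$$

For a polynomial $h$ of degree at most $j$, take $\tilde h=[\exp(-\frac12\sum V_{kl}\partial_k\partial_l)h](Y)$. This is a finite sum with conditional mean $h(X)$. For each $r\ge1$,
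$$E(|\tilde h|^r\mid X,V)\le C(1+|X|^2+s)^{jr/2}. \tag{7}$$
So $\tilde h$ is balanced if $j\le K$.

Conversely, the term $k=K+1$ of (2) shows that
$$E\big[E(\lambda^{K+1}\mid X)\,|D^{K+1}h(X)|^2\big]<\infty.$$
By (A3), $D^{K+1}h$ vanishes on a set of positive Lebesgue measure. Being analytic, it vanishes identically. ∎

**The variance of $g_w$.** In the coordinates $(x_1,e)$, the error covariance has entries $a,b,c$. Any square root may be used in (2), and the triangular one gives
$$E(g_w^2\mid X,V)=\sum_{k\ge0}\frac{a^k}{k!}\Big[\Big(e\,w^{(k)}+k\frac ba\,w^{(k-1)}\Big)^2+\Big(c-\frac{b^2}a\Big)(w^{(k)})^2\Big], \tag{8}$$
with derivatives evaluated at $X_1$. In the setting of Section 4.1, average over $e$ and $V$ and collect terms to obtain
$$Eg_w^2=\sum_{k\ge0}\frac{\gamma_k}{k!}\,E\,w^{(k)}(X_1)^2. \tag{9}$$

**The perturbations.** Multiply $Q$ by $1+tu(X,V)$, where $u$ is bounded with mean zero. Then replace $X$ by $X+t\mu(X)$, where $\mu$ is affine, leaving $V$ unchanged.

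Conditions (A1) and (A2) give $E[\mu^TV^{-1}\mu]<\infty$. By dominated convergence, the law of the original $(X,V)$ together with the new $Y$ is differentiable in quadratic mean. By (F1), the observed score is
$$E(u+\mu(X)^TV^{-1}\epsilon\mid Y,V).$$

In model (1) we take $E(eu\mid X_1)=0$ and $\mu=(0,\eta_1+\eta_2X_1)$. Then (1) holds exactly along the path, with parameter $\theta+t\eta$. The nuisance scores are those with $\eta=0$.

**Proof of Theorem 2.** Let $\psi$ be square integrable, of mean zero, and orthogonal to the nuisance scores. Put
$$\psi^\circ=E(\psi\mid X,V),\qquad \chi=\operatorname{sign}e,\qquad \rho=E(|e|\mid X_1)>0.$$
For bounded $f(X,V)$, the function $u=f-\chi E(ef\mid X_1)/\rho$ is bounded and satisfies $E(eu\mid X_1)=0$. It still does so after centering. Therefore
$$0=E\psi^\circ u=E\big[f\,(\psi^\circ-e\,w(X_1))\big],\qquad w=E(\psi^\circ\chi\mid X_1)/\rho.$$
So $\psi^\circ=e\,w(X_1)$, and $\psi$ is balanced.

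Let $h$ be its entire function. For almost every $x_1$, we have $h(x)=(x_2-\alpha-\beta x_1)w(x_1)$ on a set of $x_2$ of positive measure, and hence for all $x_2$. Thus $w(x_1)=h(x_1,\alpha+\beta x_1+1)$ has an entire version, and the identity holds everywhere by analyticity. So $\psi=g_w$ with $w\in\mathcal W$.

Conversely, every $g_w$ has mean zero and is orthogonal to the nuisance scores. By (6), its covariance with the score in direction $\eta$ is $E[(\eta_1+\eta_2X_1)w(X_1)]$. The right side of (4) is therefore the squared norm of the projected score, which proves (4).

If $K\le1$, then $\mathcal W$ contains at most the constants. So (4) vanishes at $\eta=(-EX_1,1)$, and (F3) gives (a).

If $2\le K<\infty$, the projection is onto the span of $g_1,\ldots,g_K$. It equals $B_K^T\Omega_K^{-1}(g_1,\ldots,g_K)^T$. Since $\det B_2=\operatorname{Var}X_1>0$, its covariance is nonsingular, and (b) follows.

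For (c), it suffices to show that polynomials are dense in $\mathcal W$ for the norm $(Eg_w^2)^{1/2}$. Let $U$ be the interval and $R$ its length. By (8) and the assumed bounds, the norm is equivalent to
$$\|w\|^2=\sum_k\frac{\gamma_k}{k!}\int_U(w^{(k)})^2,$$
with $\gamma_k$ computed at $\sigma^2=1$. The sequences $E[a^k(1+c)]$ and $E[a^{k-1}b^2]$ are log-convex, unless the second is zero. Hence $\gamma_{k+1}\ge\kappa\gamma_k$ for some $\kappa>0$.

Given $w\in\mathcal W$, choose $x_0\in U$ with $M^2=\sum_k\gamma_kw^{(k)}(x_0)^2/k!<\infty$; almost every point will do. For $\frac12\le r<1$, put $w_r(x)=w(x_0+r(x-x_0))$. Then $\int_U(w_r^{(k)})^2\le2\int_U(w^{(k)})^2$, and each derivative converges uniformly on $U$ as $r\to1$. Dominated convergence gives $\|w_r-w\|\to0$. Next,
$$\Big\|\frac{(x-x_0)^k}{k!}\Big\|^2\le R\sum_{j=0}^k\frac{\gamma_{k-j}R^{2j}}{(k-j)!\,j!^2}\le R\,\frac{\gamma_k}{k!}\sum_{j\ge0}\frac{(kR^2/\kappa)^j}{j!^2}\le R\,\frac{\gamma_k}{k!}\,e^{2R\sqrt{k/\kappa}}.$$
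The $k$th Taylor term of $w_r$ at $x_0$ thus has norm at most $M\sqrt R\,r^ke^{R\sqrt{k/\kappa}}$, which is summable. The Taylor polynomials therefore converge to $w_r$ in norm. ∎

**Proof of Theorem 3.** Put $T=\log n$ and $\Omega^{(n)}=E[gg^T1(s\le T)]$. Let $\Delta$ be the second term of $\hat W$, and put $W=\Omega^{(n)}+\Delta$.

*The weight matrix.* The matrices $\Omega^{(n)}$ increase with $n$. They eventually exceed $c_0\,\mathrm{Id}$ for some $c_0>0$, because a nonzero polynomial in $X$ is almost surely nonzero. Since $K\ge2$, BCES has error $O_P(n^{-1/2})$. By (7) and Chebyshev's inequality, $\hat W-W=O_P(T^dn^{-1/2})$. Hence
$$W^{-1/2}\hat WW^{-1/2}\to\mathrm{Id}\quad\text{in probability}. \tag{10}$$

*The averages.* Let $f=(f_1,\ldots,f_d)$ be polynomials with $\deg f_j\le j$, and let $\tilde f$ be their debiased versions from (7). Write
$$\tilde f=f(X)+N^<+N^>,$$
where $N^<$ and $N^>$ are the parts of $\tilde f-f(X)$ on $s\le T$ and $s>T$. The average of $f(X)$ is within $O_P(n^{-1/2})$ of its mean.

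Given all the $(X_i,V_i)$, the variable $\sqrt n\,\bar N_j^>$ has mean zero. By (7), its variance is at most $C\Delta_{jj}+O_P(1)$. Since $W\succeq\frac12(\Delta+c_0\mathrm{Id})$, it follows that $W^{-1/2}\sqrt n\,\bar N^>=O_P(1)$.

If $\tilde f=g$, then $N^<$ has mean zero and covariance at most $\Omega^{(n)}\preceq W$. If $\tilde f$ is a column of $L$, then $\bar N^<=o_P(1)$ by (7). Consequently
$$W^{-1/2}\sqrt n\,\bar g=O_P(1),\qquad W^{-1/2}(\bar L-B_d)=o_P(1). \tag{11}$$

*The equations of infinite variance drop out.* Fix $\eta$, and put $y=B_d\eta$ and $z_n=(\Omega^{(n)})^{-1}y$. The sequence $z_n$ is bounded. Let $z$ be a subsequential limit. For every fixed $m$,
$$z^T\Omega^{(m)}z\le\lim z_n^T\Omega^{(n)}z_n=z^Ty.$$
Letting $m\to\infty$ gives $E(z^Tg)^2\le z^Ty<\infty$. So $z^Tg$ is balanced, and Theorem 1 forces $z_j=0$ for $j>p$. Then
$$z^Ty\le2z^Ty-E(z^Tg)^2\le\eta^T\mathcal I_p\eta.$$
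Since $W\succeq\Omega^{(n)}$, we conclude that $y^TW^{-1}y\le\eta^T\mathcal I_p\eta+o(1)$.

Let $C_*$ be $\Omega_p^{-1}B_p$ extended by $d-p$ zero rows. Then $C_*^TB_d=\mathcal I_p$. Also $C_*^TWC_*\to\mathcal I_p$ in probability, because $E\Delta_{jj}\to0$ for $j\le p$. Therefore
$$|W^{-1/2}y-W^{1/2}C_*\eta|^2=y^TW^{-1}y-2\eta^T\mathcal I_p\eta+\eta^TC_*^TWC_*\eta\le o_P(1).$$

With (11), this gives $W^{-1/2}\bar L=W^{1/2}C_*+o_P(1)$, where $W^{1/2}C_*=O_P(1)$. Using (10) and (11) again,
$$\hat{\mathcal I}\to\mathcal I_p,\qquad \bar L^T\hat W^{-1}\sqrt n\,\bar g=C_*^T\sqrt n\,\bar g+o_P(1).$$
The expansion follows from $\hat\theta_d-\theta=\hat{\mathcal I}^{-1}\bar L^T\hat W^{-1}\bar g$. Efficiency follows from Theorem 2 and (F2). ∎

**Proof of Theorem 4.** Use the perturbations with $E(u\mid X)=0$ and arbitrary affine $\mu$. They change the law of $X$ only by an affine map. Let $\psi$ have mean zero and be orthogonal to all their scores. Taking $u=f-E(f\mid X)$ for bounded $f$ shows that $\psi$ is balanced. So $\psi=\tilde h$ with $\deg h\le K$.

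In case (b), we may also multiply the error density by $1+t\varphi(V^{-1/2}\epsilon)1(V\in\mathcal A)$, and take finite sums of such perturbations. Here $\mathcal A$ is any Borel set, and $\varphi$ is smooth, compactly supported, and orthogonal to all quadratics under the standard normal law. This preserves AB's assumptions.

Orthogonality to these scores means that, for almost every $v$, the polynomial
$$z\mapsto E[\tilde h(X+v^{1/2}z,v)\mid V=v]$$
is orthogonal to $\varphi$. Finitely many $\varphi$ suffice to exclude the degrees $3,\ldots,K$. This polynomial has the same degree as $h$, so $\deg h\le2$.

In both cases $\nabla h$ is now affine. Taking $\mu=\nabla h$ in (6) gives $E|\nabla h(X)|^2=0$, and so $\psi=0$. The scores are therefore dense among all square-integrable functions of mean zero.

For a quadratic $f$, the derivative of $Ef(X)$ along any of these paths is $E[\mu\cdot\nabla f]$. By (6), this is the covariance of $\tilde f$ with the score. By (F2), the sample mean of $\tilde f$ is efficient. Each BCES slope is a smooth function of such means, so it too is efficient.

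Finally, in model (1) the additional scores of case (b) restrict $\mathcal W$ to $\deg w\le1$. This gives $\mathcal I=\mathcal I_2$. ∎

**Proof of Theorem 5.** Put $T=n^{1/(\nu+2)}$, with $n\ge2$.

*Upper bound.* For each monomial $f$ of degree at most two, including the constant, put $M_f=n^{-1}\sum_i\tilde f_i1(s_i\le T)$. Its bias for $Ef(X)$ is at most $T^{-\nu}$. By (7), its variance is at most $CT^{2-\nu}/n=CT^{-2\nu}$. The cut estimator is
$$\frac{M_1M_{x_1x_2}-M_{x_1}M_{x_2}}{M_1M_{x_1^2}-M_{x_1}^2},$$
taken as zero if the denominator vanishes. It is uniformly Lipschitz within a fixed distance of the true moments, because $\operatorname{Var}X_1\ge\frac14$. Farther away, the clipped error is at most 4, because $|\beta|\le2$. The risk is therefore $O(T^{-\nu})$.

*Lower bound.* Under $Q_0$, let $X$ be uniform on $[-1,1]^2$. Independently, let $V=\tau\,\mathrm{Id}$, where $\tau=T$ with probability $q=T^{-\nu}$ and $\tau=1$ otherwise. Let $Q_1$ have density $1+\frac12X_1X_21(\tau=T)$ relative to $Q_0$. Both laws belong to $\mathcal C_\nu$, and their slopes are $0$ and $q/6$.

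The likelihood ratio for one observation is $1+\frac12r(Y_1)r(Y_2)1(\tau=T)$, where $r(y)=E_0(X_1\mid Y_1=y,\tau=T)$. We have $r(0)=0$ and
$$0\le r'(y)=\operatorname{Var}_0(X_1\mid Y_1=y,\tau=T)/T\le1/T.$$
Hence $E_0(r(Y_1)^2\mid\tau=T)\le(T+\frac13)/T^2\le2/T$. The $\chi^2$ divergence for one observation is at most $q/T^2=1/n$, so it stays bounded for $n$ observations. Le Cam's two-point inequality bounds the risk below by a constant times $q$. ∎

**Proof of Theorem 6.** Shift $X_1$ to have mean zero, which does not affect the slope. Polarizing (9) gives $Eg_wg_1=\gamma_0Ew(X_1)$, where $g_1$ corresponds to the constant function one. The projected intercept score is therefore $g_1/\gamma_0$, and its covariance with the slope score is $EX_1/\gamma_0=0$. Thus
$$J=\sup_{w\in\mathcal W}\{2E[X_1w(X_1)]-Eg_w^2\},$$
and $J_d$ is the same supremum over degrees below $d$.

Among linear $w$, the maximizer is $w_0(x)=m_2x/\Gamma_1$, which gives $J_2=m_2^2/\Gamma_1$. It maximizes over all of $\mathcal W$ exactly when $E[X_1w]=Eg_{w_0}g_w$ for every $w\in\mathcal W$. By (9), and since $\gamma_1>0$, this is Stein's identity
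$$E[X_1w(X_1)]=m_2\,Ew'(X_1).$$

For finite $K$, the identity says that $m_{j+1}=jm_2m_{j-1}$ for $1\le j<K$. This is the recursion for normal moments. For $K=\infty$, it forces all moments to be normal, and hence $X_1$ to be normal. Conversely, if $X_1$ is normal, the identity holds for every $w\in\mathcal W$, because (9) gives $Ew'(X_1)^2<\infty$. This proves (a).

The inequality $Eg_w^2\ge\gamma_0Ew(X_1)^2$ gives $J\le m_2/\gamma_0$. In the inner product (9), the functions $x$ and $x^2-m_2$ are orthogonal to the constants. Their Gram matrix has diagonal entries $\Gamma_1,\Gamma_2$ and off-diagonal entry $\gamma_0m_3$. Their covariances with $X_1$ are $m_2$ and $m_3$. Inverting the Gram matrix gives (5).

Finally, a two-point law with variance $m_2$ has $m_4-m_2^2=m_3^2/m_2$, and $m_3$ can be arbitrarily large. As $m_3\to\infty$, (5) tends to $1+\gamma_1/(\gamma_0m_2)$, so that $J_3\to m_2/\gamma_0$. Slightly smoothing and rescaling these laws makes them satisfy (A1). ∎
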